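# Distribution-Free Inference under Symmetry: Which Groups Allow Full Efficiency?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signs and ranks have a known null distribution, yet in one dimension they retain asymptotically all the information about a shift. We determine the symmetries for which this happens. Consider a location model on $\mathbb R^N$ whose noise is invariant under a compact group $\Gamma\subset{\rm O}(N)$. We measure efficiency by the trace of the Fisher information, that is, on average over directions of shift. We prove that, as $N\to\infty$, some distribution-free statistic is fully efficient under standard Gaussian noise if and only if the Molien series of $\Gamma$ is $e^{o(N)}$ at every point of $(0,1)$.

In that case optimal transport signed-ranks are such a statistic. They then also satisfy an averaged Chernoff–Savage bound over all centered invariant laws with a Gaussian component of fixed relative size, and suitable scores give full efficiency whenever the true score has Gaussian concentration. We make the criterion explicit for connected groups and, using a consequence of the classification of finite simple groups, for finite groups. For $n$ independent $\mathcal G$-symmetric observations in $\mathbb R^p$, it holds exactly when, along subsequences, either $\mathcal G$ itself satisfies it or $p=o(\log n)$.

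## 1 Introduction

A distribution-free procedure discards part of the data, and one expects to pay for this. In one dimension there is asymptotically nothing to pay. Confirming a conjecture of Hodges and Lehmann [18], Chernoff and Savage [4] showed that normal scores are never less efficient than the $t$-test. Hájek [15] showed that suitable scores attain the information bound at every regular density.

Huang and Sen [19] carried this theory to multivariate symmetry. For $n$ observations from a law on $\mathbb R^p$ that is invariant under a compact group $\mathcal G$, they defined signs and ranks by optimal transport (OT). With a Gaussian reference, their generalized Wilcoxon signed-rank (GWSR) test is at least as efficient as Hotelling's test over several families of laws. In these results $p$ is fixed, and the group makes no difference. In their simulations with $n=200$ and $p=50$, however, the test with random reference points does well under spherical symmetry and loses much power under central and sign symmetry.

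Which symmetries, then, make distribution-freeness free? We answer this for arbitrary compact groups and arbitrary distribution-free statistics. Regard the whole data set as one vector $X\in\mathbb R^N$ with density $f(\cdot-\theta)$, where $f$ is invariant under a compact group $\Gamma\subset{\rm O}(N)$, and consider testing $\theta=0$. Examples include the following.

(a) *Independent samples.* Here $N=np$, and $\Gamma=\mathcal G\wr\mathcal S_n$ permutes the observations and applies a separate element of $\mathcal G$ to each. This is the setting of [19].

(b) *Arrays and networks.* Here $\Gamma$ permutes the rows and columns of a table, or the vertices of a weighted graph.

(c) *Random matrices.* Here $\Gamma$ acts by orthogonal multiplication or conjugation.

Let $\delta=\delta(\Gamma)$ be the smallest fraction of the trace of the Fisher information that a distribution-free statistic can lose under standard Gaussian noise. The *Molien series* of $\Gamma$ is
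$$M_\Gamma(t)=\int_\Gamma\frac{dQ}{\det(I-tQ)}=\sum_{j\ge0}a_jt^j,\qquad 0\le t<1,$$
where $dQ$ is Haar probability measure and $a_j$ is the dimension of the space of invariant homogeneous polynomials of degree $j$ [9]. Our main results are as follows. Limits refer to any sequence of groups with $N\to\infty$.

1. **Criterion.** $\delta\to0$ if and only if $\log M_\Gamma(t)=o(N)$ for every $t<1$ (Theorem 3.1). Theorem 3.3 is a two-sided version for finite $N$.
2. **The Gaussian case decides the others.** If $\delta\to0$, an averaged Chernoff–Savage bound holds for all centered invariant laws with a Gaussian component of fixed relative size (Theorem 3.4). Full efficiency is also attainable at every invariant law whose score has Gaussian concentration (Theorem 3.5). Neither result assumes independent observations.
3. **Classification.** For connected groups, $\delta\to0$ if and only if the generic orbit has codimension $o(N)$. For finite groups, the only obstruction is a subgroup of at most exponential index with order $N$ independent common eigenvectors (Theorems 4.1 and 4.2).
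4. **Independent samples.** $\delta(\mathcal G\wr\mathcal S_n)\to0$ if and only if $\min\{\delta(\mathcal G),\,p/\log n\}\to0$ (Theorem 4.3).

The central step is Theorem 3.2. Small $\delta$ means only that a *typical* Gaussian vector lies near one orbit. We show that this forces the *entire* orbit space to be small.

### 1.1 Literature Review

**Multivariate ranks.** OT ranks were introduced in [5, 16]. Efficiency bounds over structured families are proved in [8, 19], and [8] leaves the high-dimensional regime open. Ding et al. [11] obtain a distribution-uniform bound for OT rank regression with a uniform reference. Hallin, Werker and Zhou [17] relate OT ranks to maximal ancillarity and semiparametric efficiency. These efficiency results are for a fixed dimension. Ghosh et al. [13] explain a loss of power of OT two-sample tests in high dimensions. We know of no earlier necessary and sufficient condition for general groups.

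**Optimality under independence constraints.** Theorem 2.1 combines Basu's argument [2] with the barycenter principle used in fair regression [6]. The Gaussian width in (2.2) also governs the bias of template estimation in quotient spaces [10].

**Geometry of orbits.** Green [14] bounds the width of orbits of finite groups, and we use his theorem on primitive groups. Babai and Pyber [1] show that permutation groups with subexponentially many orbits on subsets have large alternating composition factors. Our proofs also borrow McCann's interpolation [21], Tanaka's coupling [24], ideas of Szarek [22] on homogeneous spaces, and a second-moment calculation known for permutations [12].

### 1.2 Organization of the Paper

Section 2 identifies the most informative distribution-free statistic. Section 3 states the criterion and its statistical consequences. Section 4 determines which groups satisfy it. The proofs are in Appendix A.

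## 2 Distribution-Free Statistics and Signed-Ranks

### 2.1 Preliminaries

Throughout, $Z$ is standard Gaussian in $\mathbb R^N$, with law $\gamma$ and density $\varphi$. The letters $C,c$ denote positive absolute constants, and $W_2$ is the quadratic Wasserstein distance. Put
$$d(x,y)=\min_{Q\in\Gamma}\|x-Qy\|,\qquad w(x,y)=\max_{Q\in\Gamma}\langle x,Qy\rangle .$$

**Definition 2.1** (Distribution-free statistic). A possibly randomized statistic $T$ is *distribution-free* if it has the same law under all $\Gamma$-invariant Lebesgue densities.

In example (a) it is equivalent to require this only for i.i.d. $\mathcal G$-symmetric samples. This follows by polarizing the identity $\int u\,f^{\otimes n}={\rm const}\cdot(\int f)^n$, as in the usual proof that order statistics are complete.

Let $f$ be invariant with finite Fisher information, and let $s=-\nabla f/f$ be its score. The information in $T$ at $\theta=0$ is $I_f(T)={\rm Cov}(\mathbb E[s(X)\mid T])$, where $X\sim f$.

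**Definition 2.2** (Loss). With the supremum taken over all distribution-free statistics, set
$$\delta_f=1-\sup_T\frac{{\rm tr}\,I_f(T)}{\mathbb E\|s(X)\|^2},\qquad \delta=\delta(\Gamma)=\delta_\varphi .$$
A sequence of groups is *efficient* if $\delta\to0$.

**Remark 2.1** (Scope). The trace asks one statistic to serve for all directions of shift, as the vector of signs and ranks does. Lower bounds on $\delta$ do not restrict a test designed for one direction, or a test calibrated conditionally on the orbit of $X$.

### 2.2 Connection to Optimal Transport

Fix a *template* $h\in\mathbb R^N$. The *signed-rank* $U_h(x)$ is the point of the orbit $\Gamma h$ nearest to $x$. It is the gradient of the convex function $w(\cdot,h)$, so it is almost everywhere unique and equivariant. Under any invariant density, $U_h(X)$ is therefore uniform on $\Gamma h$, and $U_h$ is the OT map to that uniform law. In example (a), with $h=(h_1,\dots,h_n)$, it is the vector of signed-ranks of [19].

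**Theorem 2.1** (Exact optimality). *For every compact $\Gamma$ and every invariant $f$ with finite Fisher information,*
$$\delta_f=\min_h\frac{\mathbb E\,d(s(X),h)^2}{\mathbb E\|s(X)\|^2}.\tag{2.1}$$
*The optimum is attained by the signed-rank of $s(X)$ for a minimizing $h$, with ties broken at random.*

Write $\delta_h=\mathbb E\,d(Z,h)^2/N$, and let $h^*$ minimize it, so that $\delta=\delta_{h^*}$. We have $N\delta_h=N-2\mathbb Ew(Z,h)+\|h\|^2$. Optimizing over the length of $h$ gives
$$N(1-\delta)=\|h^*\|^2=\max_{\|h\|=1}\big(\mathbb Ew(Z,h)\big)^2.\tag{2.2}$$
Also $N\delta\ge{\rm Var}\|Z\|\ge c$, because $d(x,h)\ge|\|x\|-\|h\||$.

If $h$ is drawn from $\gamma$, the triangle inequality through $h^*$ gives $\mathbb E\delta_h\le4\delta$. In example (a), this is the random Gaussian reference used in [19].

## 3 The Criterion for Full Efficiency

For $0<\varepsilon\le1$, let $\mathcal N(\varepsilon)=\mathcal N_\Gamma(\varepsilon)$ be the largest number of points in the closed unit ball whose pairwise $d$-distances exceed $\varepsilon$. We use two classes of invariant densities. Both contain $\varphi$.

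- For $\kappa\ge1$, the class $\mathcal C_\kappa$ consists of the laws of $X=X_0+rZ$, $r>0$, with $\mathbb E\|X\|^2\le\kappa^2r^2N$. Here $X_0$ is centered, invariant and independent of $Z$, and otherwise arbitrary. We write $\Sigma_f={\rm Cov}(X)$.
- For $K\ge1$, the class $\mathcal F_K$ consists of the densities with finite Fisher information whose score has Gaussian concentration. Precisely, let $Y$ be $s(X)$ rescaled so that $\mathbb E\|Y\|^2=N$. We require $\mathbb Ee^{\lambda(F(Y)-\mathbb EF(Y))}\le e^{K\lambda^2/2}$ for all real $\lambda$ and all 1-Lipschitz $F$.

For instance, an invariant density $e^{-V}$ with $aI\preceq\nabla^2V\preceq bI$ and $a>0$ lies in $\mathcal F_{(b/a)^2}$, by concentration for uniformly log-concave laws [20].

**Theorem 3.1** (Main theorem). *Fix $\alpha\in(0,1)$. For any sequence of compact groups $\Gamma\subset{\rm O}(N)$ with $N\to\infty$, the following are equivalent.*

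1. *(Information) $\delta\to0$.*
2. *(Power) There are a distribution-free $T$ and jointly measurable level-$\alpha$ tests $\psi_\theta(T)$ such that the power of $\psi_\theta$ at $N(\theta,I)$, averaged over the unit sphere, converges to the Neyman–Pearson power $\Phi(1-\Phi^{-1}(1-\alpha))$.*
3. *(Chernoff–Savage) There is a distribution-free $T$ such that, for every fixed $\kappa$,*
$$\liminf\ \inf_{f\in\mathcal C_\kappa}\ \frac{{\rm tr}\,I_f(T)}{{\rm tr}\,\Sigma_f^{-1}}\ge1 .$$
4. *(Other densities) $\sup_{f\in\mathcal F_K}\delta_f\to0$ for every fixed $K$.*
5. *(Orbits) $\log\mathcal N(\varepsilon)=o(N)$ for every fixed $\varepsilon$.*
6. *(Invariants) $\log M_\Gamma(t)=o(N)$ for every fixed $t\in(0,1)$.*

*When these hold, $T=U_h$ works in 2 and 3 for any templates with $\delta_h\to0$. This includes $h^*$ and, in probability, a random Gaussian template.*

The theorem follows from the non-asymptotic results below, which hold for every compact $\Gamma$ and every $N$.

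### 3.1 The Size of the Orbit Space

**Theorem 3.2** (From typical orbits to all orbits). *For $0<\varepsilon\le1$,*
$$\mathcal N(\varepsilon)\le2\big(1+30\sqrt\delta/\varepsilon^2\big)^N .$$

**Theorem 3.3** (The Molien series controls the loss). *Let*
$$\beta=\inf_{0\le t<1}\big\{1-t+N^{-1}\log M_\Gamma(t)\big\}.$$
*Then $c\beta^{11}\le\delta\le3\beta$.*

We do not claim that the exponents are sharp.

### 3.2 Efficiency under Non-Gaussian Noise

Write $U=U_h(X)$, and let $A=\mathbb E[Us(X)^\top]$ be the derivative of $\theta\mapsto\mathbb E_\theta U$ at zero. The matrix
$$\mathcal E_f(h)=A^\top{\rm Cov}(U)^{+}A$$
gives the Pitman efficacy of linear signed-rank statistics. It is the covariance of the best linear predictor of $s(X)$ from $U$, so $\mathcal E_f(h)\preceq I_f(U)$. The same construction with $X$ in place of $U$ gives $\Sigma_f^{-1}$, the efficacy of Gaussian-theory tests such as Hotelling's.

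**Theorem 3.4** (Chernoff–Savage bound for any group). *For every $h$ and every $f\in\mathcal C_\kappa$,*
$${\rm tr}\,\mathcal E_f(h)\ge\big(1-5\kappa^{3/2}\delta_h^{1/4}\big)\,{\rm tr}\,\Sigma_f^{-1}.$$

**Theorem 3.5** (Efficiency at other densities). *Every $f\in\mathcal F_K$ satisfies $\delta_f\le CK\delta^{1/4}$.*

**Remark 3.1** (Individual directions). The matrices $\mathcal E_f(h)$, $I_f(U_h)$ and $\Sigma_f$ commute with $\Gamma$. If $\Gamma$ is irreducible, they are scalar, and Theorem 3.4 holds in every direction. In example (a), if $\mathcal G$ fixes no nonzero vector, they have the form $I_n\otimes B$. Their normalized traces are then averages over the common shifts considered in [19], and $\mathcal E_f(h)$ gives the finite-sample efficacy of the GWSR statistic.

### 3.3 Power of the Tests

**Proposition 3.1** (Distribution-free version of a Gaussian test). *Given a test $\psi$, put $\tilde\psi(u)=\mathbb E[\psi(Z)\mid U_h(Z)=u]$. Then $\tilde\psi(U_h(X))$ rejects with probability $\mathbb E\psi(Z)$ under every invariant density. If $X\sim N(\theta,I)$, then*
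$$|\mathbb E\psi(X)-\mathbb E\tilde\psi(U_h(X))|\le e^{\|\theta\|^2/2}(\theta^\top\Delta\theta)^{1/2},$$
*where $\Delta=I-I_\varphi(U_h)$ has trace at most $N\delta_h$.*

## 4 Which Groups Are Efficient?

Efficiency is insensitive even to very large changes in the group.

**Proposition 4.1** (Subgroups of exponential index). *Fix $L>1$, and let $\Gamma'\subset\Gamma$ be closed subgroups of index at most $L^N$. Then the sequence $\Gamma'$ is efficient if and only if the sequence $\Gamma$ is.*

Let $k(\Gamma)$ be the smallest codimension of an orbit.

**Theorem 4.1** (Connected groups). *A sequence of compact groups with $k(\Gamma)=o(N)$ is efficient. For connected groups the converse holds.*

For finite $\Gamma$, let $v(\Gamma,L)$ be the largest number of linearly independent common eigenvectors in $\mathbb C^N$ of a subgroup of index at most $L^N$.

**Theorem 4.2** (Finite groups). *A sequence of finite groups is efficient if and only if $v(\Gamma,L)=o(N)$ for every fixed $L>1$.*

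Thus a finite group fails only when a large subgroup acts, on a positive fraction of the dimensions, by changes of sign and phase. Sufficiency in Theorem 4.2 is the only result here that depends on the classification of finite simple groups.

**Theorem 4.3** (Independent samples). *Let $n\ge2$, $p$ and the compact group $\mathcal G\subset{\rm O}(p)$ vary with $np\to\infty$. Then $\mathcal G\wr\mathcal S_n$ is efficient if and only if*
$$\min\{\delta(\mathcal G),\ p/\log n\}\to0 .$$
*Moreover, for all $n$ and $p$,*
$$0\le\sqrt{1-\delta(\mathcal G\wr\mathcal S_n)}-\sqrt{1-\delta(\mathcal G)}\le\sqrt{2\log n/p}.\tag{4.1}$$

When $\log n=o(p)$, (4.1) gives the following limits. The first two rows use (2.2), and the others use Theorem 3.3.

| Symmetry $\mathcal G$ | $M_{\mathcal G}(t)$ | Limit of $1-\delta(\mathcal G\wr\mathcal S_n)$ |
|---|---|---|
| Central | $\frac12\{(1-t)^{-p}+(1+t)^{-p}\}$ | $0$ |
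| Sign | $(1-t^2)^{-p}$ | $2/\pi$ |
| Coordinate permutations | $\prod_{j\le p}(1-t^j)^{-1}$ | $1$ |
| Signed permutations | $\prod_{j\le p}(1-t^{2j})^{-1}$ | $1$ |
| Spherical | $(1-t^2)^{-1}$ | $1$ |

**Example 4.1** (Arrays, networks and matrices). Row and column permutations of an $n\times p$ table, with $p\le n$, are efficient exactly when $p=o(\log n)$. This follows from Proposition 4.1 and Theorem 4.3. Vertex permutations of a weighted graph are never efficient, since the group has order at most $C^N$. By Theorem 4.1, left multiplication of an $n\times p$ matrix by ${\rm SO}(n)$ is efficient exactly when $p=o(n)$. Orthogonal conjugation of symmetric matrices is always efficient.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.1

Let $T$ be distribution-free. Conditioning $X\sim f$ on an invariant event of positive probability gives another invariant density. Hence $T$ is independent of the $\sigma$-field of invariant events.

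Put $Y=\mathbb E[s(X)\mid T]$. The score is equivariant, so $d(s(x),y)$ is an invariant function of $x$ for each $y$. By independence,
$$\mathbb E\|s(X)\|^2-{\rm tr}\,I_f(T)=\mathbb E\|s(X)-Y\|^2\ge\mathbb E\,d(s(X),Y)^2\ge\min_h\mathbb E\,d(s(X),h)^2 .$$
The minimum exists by continuity and coercivity.

Conversely, let $\pi$ be a Borel nearest-point map onto $\Gamma h$. Let $Q$ be Haar distributed and independent of $X$, and set $T=Q^{-1}\pi(s(QX))$. Under any invariant law, $QX$ is independent of $Q$, so $T$ is uniform on $\Gamma h$. Finally,
$$\mathbb E\|s(X)-\mathbb E[s(X)\mid T]\|^2\le\mathbb E\|s(X)-T\|^2=\mathbb E\,d(s(X),h)^2.\qquad\square$$

### A.2 Proof of Theorem 3.2

We move a neighborhood of the optimal orbit slightly toward each of the separated orbits. The resulting sets are disjoint, lose no volume, and fit into a slightly larger ball.

Put $h=h^*$, $\rho=\sqrt{2\delta N}$ and $A=\{x:d(x,h)\le\rho\}$. Markov's inequality gives $\gamma(A)\ge1/2$. Centered balls maximize Gaussian measure for a given volume, and the median of $\chi^2_N$ is at least $N-2/3$ [3]. So $A$ has at least the volume of a ball of radius $\sqrt{N-2/3}$. By (2.2), $A$ lies in the centered ball of radius $\sqrt N+\rho$.

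Let $y_1,\dots,y_m$ be points of the unit ball with pairwise $d$-distances above $\varepsilon$. Set $\tau=20\rho/\varepsilon^2$ and define the compact sets
$$A_j=\{x+\tau y:\ x\in A,\ y\in\Gamma y_j,\ \langle x,y\rangle=w(x,y_j)\}.$$

*Volume.* Two pairs $(x,y)$ and $(x',y')$ in this definition satisfy $\langle x-x',y-y'\rangle\ge0$. Hence $\|x-x'\|\le\|(x+\tau y)-(x'+\tau y')\|$. Thus $A$ is a 1-Lipschitz image of $A_j$, and ${\rm vol}(A_j)\ge{\rm vol}(A)$.

*Disjointness.* Let $z=x+\tau y\in A_j$, with $(x,y)$ as in the definition. Let $u$ and $u'$ be points of $\Gamma h$ nearest to $z$ and $x$ respectively, and write $u=Qu'$. Since $\|x-u'\|\le\rho$ and $\|y\|\le1$,
$$\langle u,y\rangle\le\langle Qx,y\rangle+\rho\le\langle x,y\rangle+\rho\le\langle u',y\rangle+2\rho .$$
Expanding $\|z-u\|^2\le\|z-u'\|^2$ now gives
$$\|x-u\|^2\le\|x-u'\|^2+2\tau\langle u-u',y\rangle\le\rho^2+4\tau\rho .$$
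Therefore
$$\Big\|\frac{z-u}{\tau}-y\Big\|^2\le\frac{\rho^2}{\tau^2}+\frac{4\rho}{\tau}=\frac{\varepsilon^4}{400}+\frac{\varepsilon^2}5\le\frac{\varepsilon^2}4 .$$
The point $u$ can be chosen from $z$ alone. So $z\in A_i\cap A_j$ implies $d(y_i,y_j)\le\varepsilon$, and hence $i=j$.

All the $A_j$ lie in the centered ball of radius $\sqrt N+\rho+\tau\le\sqrt N(1+30\sqrt\delta/\varepsilon^2)$. Comparing volumes, and using $(1-\frac2{3N})^{-N/2}\le\sqrt3$, proves the theorem. $\square$

### A.3 Proof of Theorem 3.3

*Upper bound.* Let $\varphi_v$ be the density of $N(0,vI)$, and let $g_t(x,y)=\varphi_{1-t^2}(y-tx)/\varphi(y)$ be Mehler's kernel. Let $\nu_x$ be the law of $\sqrt t\,Qx+\sqrt{1-t}\,Z$, with $Q$ Haar and independent of $Z$. Its density relative to $\gamma$ is $\int g_{\sqrt t}(Qx,\cdot)\,dQ$. The semigroup property gives
$$\iint\Big(\frac{d\nu_x}{d\gamma}\Big)^2d\gamma\,d\gamma(x)=\iint g_t(x,Qx)\,d\gamma(x)\,dQ=\iint\varphi_{1-t^2}(Qx-tx)\,dx\,dQ=M_\Gamma(t).$$
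By Jensen's inequality, some $x$ has ${\rm KL}(\nu_x\|\gamma)\le\log M_\Gamma(t)$. Talagrand's inequality $W_2^2(\nu,\gamma)\le2{\rm KL}(\nu\|\gamma)$ [23], applied with the template $\sqrt t\,x$, yields
$$\sqrt{N\delta}\le\sqrt{N(1-t)}+\sqrt{2\log M_\Gamma(t)} .$$
Cauchy–Schwarz gives $\delta\le3\beta$.

*Lower bound.* Put $q_v(x,y)=\int\varphi_v(y-tQx)\,dQ$. This is an invariant probability density in $y$, and $M_\Gamma(t)=\int q_1(x,x)\,dx$.

Let $u=1-t$ and $R=(1+\sqrt{2\log(1/u)})/u$. Since $q_1(x,x)\le\varphi(ux)$, the region $\|x\|>R\sqrt N$ contributes at most $u^{-N}\mathbb P(\|Z\|>uR\sqrt N)\le1$.

Partition the remaining ball into at most $\mathcal N(\varepsilon)$ Borel cells of $d$-diameter at most $\eta\sqrt N$, where $\eta=2\varepsilon R$. If $\|x-y\|\le\eta\sqrt N$, then
$$\frac{\|y-tQx\|^2}{1+\eta}\le\|x-tQx\|^2+\eta N .$$
By invariance, any $x,y$ in the same cell therefore satisfy
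$$q_1(x,x)\le(1+\eta)^{N/2}e^{\eta N/2}q_{1+\eta}(x,y)\le e^{\eta N}q_{1+\eta}(x,y).$$
Averaging over $y$ in a cell $B$ of positive volume gives $q_1(x,x)\le e^{\eta N}/{\rm vol}(B)$ on $B$. Hence
$$M_\Gamma(t)\le1+\mathcal N(\varepsilon)e^{2\varepsilon RN}.$$
Take $u=\delta^{1/10}$ and $\varepsilon=u^2$. Theorem 3.2 and $1/N\le C\delta$ give
$$\beta\le u+\frac{\log3}N+30u+2u\big(1+\sqrt{2\log(1/u)}\big)\le C\delta^{1/11}.\qquad\square$$

### A.4 Proof of Theorem 3.4

Rescale so that $r=1$. This leaves $U=U_h(X)$ unchanged and multiplies both traces by the same factor. Then $s(X)=\mathbb E[Z\mid X]$, and $\Sigma=\Sigma_f\succeq I$ has trace at most $\kappa^2N$. Thus $S:={\rm tr}\,\Sigma^{-1}\ge N/\kappa^2$. Put $a=\kappa^{3/2}\delta_h^{1/4}$. We may assume $a\le1/5$.

For an invariant, absolutely continuous, square-integrable $Y$, let $F(Y)=\mathbb Ew(Y,h)$. This is the maximum of $\mathbb E\langle Y,V\rangle$ over couplings with $V$ uniform on $\Gamma h$. Let $G(Y)$ be the corresponding maximum with $V\sim\gamma$. The two laws of $V$ are within $W_2$-distance $\sqrt{N\delta_h}$. Gluing couplings gives
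$$|F(Y)-G(Y)|\le\big(N\delta_h\,\mathbb E\|Y\|^2\big)^{1/2}.\tag{A.1}$$

We remove part of the Gaussian noise. For $0<\tau<1$, put $X'=X-\tau\Sigma^{-1/2}Z$. It is invariant because $\Sigma$ commutes with $\Gamma$. Since $w(X',h)\ge\langle X',U\rangle$,
$$F(X)-F(X')\le\tau\,\mathbb E\langle\Sigma^{-1/2}U,s(X)\rangle.\tag{A.2}$$

Use coordinates in which $\Sigma={\rm diag}(\sigma_i^2)$. Set
$$b_i^2=\frac{2\tau}{\sigma_i}-\frac{\tau^2}{\sigma_i^2}\ge\frac{\tau(2-\tau)}{\sigma_i},\qquad c_i=\sqrt{1-b_i^2/\sigma_i^2}.$$
Then $X'_i$ has standard deviation $\sigma_ic_i$. Let $(X',V)$ attain $G(X')$, and let $Z'$ be an independent standard Gaussian vector. The vector $(X_i'+b_iZ_i')_i$ has the law of $X$, and $(c_iV_i+b_iZ_i'/\sigma_i)_i$ has law $\gamma$. Using this coupling and $\mathbb EX_i'V_i\le\sigma_ic_i$, we get
$$G(X)-G(X')\ge\sum_i\Big\{\frac{b_i^2}{\sigma_i}-(1-c_i)\sigma_ic_i\Big\}=\sum_i\sigma_i(1-c_i)\ge\sum_i\frac{b_i^2}{2\sigma_i}\ge\tau\Big(1-\frac\tau2\Big)S .$$

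For both $X$ and $X'$, the error in (A.1) is at most $\kappa N\sqrt{\delta_h}\le a^2S$. Taking $\tau=2a$ in (A.2) therefore gives
$$\mathbb E\langle\Sigma^{-1/2}U,s(X)\rangle\ge(1-\tau/2-2a^2/\tau)S=(1-2a)S .$$
Comparing the law of $U$ with $\gamma$ also gives
$$\big(\mathbb E\|\Sigma^{-1/2}U\|^2\big)^{1/2}\le\sqrt S+\sqrt{N\delta_h}\le(1+a^2)\sqrt S .$$
In the inner product above we may replace $s(X)$ by its best linear predictor from $U$. Cauchy–Schwarz then yields
$${\rm tr}\,\mathcal E_f(h)\ge\frac{(1-2a)^2}{(1+a^2)^2}S\ge(1-5a)S.\qquad\square$$

### A.5 Proof of Theorem 3.5

The rescaled score $Y$ lies in the ball of radius $\sqrt{2N}$ with probability at least $1/2$. Hence some $h$ satisfies
$$\mathbb P\big(d(Y,h)\le\varepsilon\sqrt{2N}\big)\ge\frac1{2\mathcal N(\varepsilon)}.$$
The function $d(\cdot,h)$ is 1-Lipschitz. Concentration bounds the mean of $d(Y,h)$ by $\varepsilon\sqrt{2N}+\sqrt{2K\log(2\mathcal N(\varepsilon))}$ and its variance by $K$. By Theorem 2.1,
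$$\delta_f\le4\varepsilon^2+\frac KN\big\{4\log(2\mathcal N(\varepsilon))+1\big\}.\tag{A.3}$$
Apply Theorem 3.2 with $\varepsilon^2=\delta^{1/4}$, and use $1/N\le C\delta$. $\square$

### A.6 Proofs of Proposition 3.1 and Theorem 3.1

*Proposition 3.1.* The first claim holds because $U=U_h$ is distribution-free. For the second, compute under $\gamma$. Put $Y=\mathbb E[Z\mid U]$, so that $\Delta={\rm Cov}(Z-Y)$ and ${\rm tr}\,\Delta\le\mathbb E\|Z-U\|^2=N\delta_h$.

Let $\Lambda=\exp(\langle\theta,Z\rangle-\|\theta\|^2/2)$, and define $\Lambda'$ with $Y$ in place of $Z$. Since $\Lambda'$ is a function of $U$, the difference of powers equals $\mathbb E(\psi-\tilde\psi)(\Lambda-\Lambda')$. Now
$$|\Lambda-\Lambda'|\le\tfrac12|\langle\theta,Z-Y\rangle|(\Lambda+\Lambda'),\qquad\mathbb E\Lambda'^2\le\mathbb E\Lambda^2=e^{\|\theta\|^2}.$$
Cauchy–Schwarz finishes the proof. $\square$

*Theorem 3.1.* Theorem 3.3 gives $1\Leftrightarrow6$. Theorem 3.2 gives $1\Rightarrow5$, and (A.3) gives $5\Rightarrow4$. Theorem 3.4 gives $1\Rightarrow3$, and Proposition 3.1 gives $1\Rightarrow2$, in both cases for any templates with $\delta_h\to0$. Taking $f=\varphi$ shows that each of 3 and 4 implies 1. It remains to prove $2\Rightarrow1$.

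Put $z=\Phi^{-1}(1-\alpha)$ and $\psi^*_\theta=1\{\langle\theta,Z\rangle>z\}$. Let $d\theta$ be uniform probability measure on the sphere. By the Neyman–Pearson argument, the power deficit at $\theta$ is at least
$$\mathbb E\big[|\psi^*_\theta-\psi_\theta|\,|\Lambda-e^{z-1/2}|\big].$$
The law of $\Lambda$ is atomless and does not depend on $\theta$ or $N$. So 2 implies $\int\mathbb E(\psi_\theta^*-\psi_\theta)^2d\theta\to0$.

Let $b_j$ be the orthonormal Hermite coefficients of $1_{(z,\infty)}$. Then $b_1>0$ and $\sum b_j^2\le1$. Define $Y=(N/b_1)\int\theta\,\psi_\theta\,d\theta$, and define $Y^*$ likewise from $\psi^*_\theta$. The functions $\sqrt N\theta_i$ are orthonormal, so Bessel's inequality gives $\mathbb E\|Y-Y^*\|^2=o(N)$.

The degree-one Hermite component of $Y^*$ is $Z$. Odd moments of $\langle\theta,\theta'\rangle$ vanish, and its fourth moment is at most $3/N^2$. Thus
$$\mathbb E\|Y^*-Z\|^2=\frac{N^2}{b_1^2}\sum_{j\ne1}b_j^2\iint\langle\theta,\theta'\rangle^{j+1}d\theta\,d\theta'\le\frac3{b_1^2}.$$
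Since $Y$ is a function of $T$, we conclude that $N\delta\le\mathbb E\|Z-Y\|^2=o(N)$. $\square$

### A.7 Proof of Proposition 4.1

We first show that every compact group satisfies
$$\mathcal N(\varepsilon\varepsilon'/8)\ge\mathcal N(\varepsilon)\,\mathcal N(\varepsilon').\tag{A.4}$$
Take an $\varepsilon$-separated family $(y_j)$ and an $\varepsilon'$-separated family of centers, both in the unit ball. Put $\tau=\varepsilon'/8$. For each center $z$, move each $y_j$ within its orbit so as to maximize $\langle z,y_j\rangle$, and set $z_j=(1-\tau)z+\tau y_j$.

This choice gives $\langle z-Qz,\,y_i-Qy_j\rangle\ge0$ for all $Q$. Hence $d(z_i,z_j)\ge\tau d(y_i,y_j)>\tau\varepsilon$ for $i\neq j$. Points built from different centers are more than $\varepsilon'-4\tau=\varepsilon'/2$ apart. This proves (A.4).

Each $\Gamma$-orbit is a union of at most $L^N$ orbits of $\Gamma'$, so $\mathcal N_{\Gamma'}(2\eta)\le L^N\mathcal N_\Gamma(\eta)$. Iterating (A.4) gives, for every $j\ge1$,
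$$\mathcal N_{\Gamma'}(\varepsilon)^j\le L^N\mathcal N_\Gamma\big(4(\varepsilon/8)^j\big).$$
If $\Gamma$ is efficient, then $\limsup N^{-1}\log\mathcal N_{\Gamma'}(\varepsilon)\le(\log L)/j$ for every $j$. So $\Gamma'$ is efficient by Theorem 3.1. The converse follows from $\delta(\Gamma)\le\delta(\Gamma')$. $\square$

### A.8 Proof of Theorem 4.1

Let $z$ have an orbit of codimension $k=k(\Gamma)$. On any orbit, a maximizer of $\langle z,\cdot\rangle$ is normal to $\Gamma z$ at $z$. So a $k$-dimensional subspace meets every orbit, and $\mathcal N(\varepsilon)\le(3/\varepsilon)^k$. This proves sufficiency.

For the converse we must rule out low-dimensional orbits that wind densely. Matrix norms below are operator norms.

**Lemma A.1.** *Let $\varrho$ be a nontrivial irreducible complex representation, of dimension $m$, of a compact simple Lie algebra $\mathfrak g$. Put $\lambda=\max\{\|\varrho(A)\|:\|{\rm ad}A\|\le1\}$. Then $\dim\mathfrak g\cdot\log(2+\lambda)$ is at most $Cm^2$. If $\lambda>2$, it is at most $Cm$.*

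*Proof.* Faithfulness gives $\dim\mathfrak g\le m^2$. The weights sum to zero and are connected by root steps, so $\lambda\le m$. It suffices to show that $\lambda>2$ implies $\dim\mathfrak g\le Cm^{2/3}$. This is trivial in bounded rank, so let $\mathfrak g$ be classical of large rank $\ell$.

Write weights in standard coordinates, normalized in type A so that the most frequent coordinate is zero. An element of the Cartan subalgebra with $\|{\rm ad}A\|\le1$ has coordinates of modulus at most one. Hence $\lambda>2$ forces the absolute coordinates of the highest weight to sum to more than two.

Some weight then has at least three nonzero coordinates. Indeed, if the highest weight has fewer, its coordinates are integers, and we can move units onto zero coordinates by subtracting roots $\pm(e_i-e_j)$. The Weyl orbit of such a weight has at least $c\ell^3$ elements. Since $\dim\mathfrak g\le3\ell^2$, the claim follows. $\square$

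Now let $\Gamma$ be connected.

*Step 1: enlarging the center.* Split $\mathbb R^N$ into $b$ irreducible summands. On each, the central torus acts trivially or by unit scalars for an invariant complex structure. Enlarge $\Gamma$ to a compact connected group $H$ by allowing independent unit scalars on the summands of the second kind.

An $H$-orbit has dimension at most $N-k+b$. Its dimension is also at most $N-b$, because $H$ preserves the norm on each summand. So it is at most $N-k/2$.

Give $H$ the bi-invariant length metric $D$ induced by the operator norm. Then $\|g-g'\|\le D(g,g')$, and $D(e^A,e^{A'})\le\|A-A'\|$ on its Lie algebra $\mathfrak h$. The enlarged torus lies within distance $\pi$ of the identity.

*Step 2: $H$ is covered by $e^{CN}$ balls of radius $30$.* Let $\mathfrak g_i$ be the simple ideals of $\mathfrak h$. Under their sum, $\mathbb C^N$ splits into irreducible summands $W_j$ of dimension $m_j$. Each $W_j$ is a tensor product of $r_j$ nontrivial irreducible representations of distinct $\mathfrak g_i$, with parameters $m_{ij},\lambda_{ij}$ as in Lemma A.1. When $r_j\ge1$, call one factor of largest dimension *leading*.

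Set $b_{ij}=r_j\lambda_{ij}$, except that $b_{ij}=0$ for a leading factor with $\lambda_{ij}\le2$. Put $b_i=\max_jb_{ij}$.

Every element of the $i$th simple factor is $e^A$ with $\|{\rm ad}A\|\le2\pi$, by conjugation into the fundamental alcove. In the norm $\|{\rm ad}\,\cdot\|$, take a $1/b_i$-net of this ball with at most $(1+4\pi b_i)^{\dim\mathfrak g_i}$ points. Use the net $\{0\}$ if $b_i=0$. Replacing every component by a net point changes its action on $W_j$ by at most $1/r_j$, or by at most $8\pi$ for an excepted leading factor. So the product net has covering radius at most $1+8\pi+\pi<30$ in $H$.

A non-leading factor has $m_{ij}^2\le2^{2-r_j}m_j$, and a leading factor has $m_{ij}\le2^{1-r_j}m_j$. By Lemma A.1, the logarithm of the size of the product net is at most
$$\sum_{i,j}\dim\mathfrak g_i\cdot\log(1+4\pi b_{ij})\le C\sum_jr_j^22^{-r_j}m_j\le CN .$$

*Step 3: covering an orbit.* Fix $\|x\|\le1$, and let $\mathfrak l$ be the Lie algebra of its stabilizer. Put $m=\dim\mathfrak h/\mathfrak l\le N-k/2$. The quotient of $D$ is a homogeneous length metric on $Hx$ that dominates Euclidean distance. We claim that, for $r\le1/22$, a ball of radius $r$ is covered by $(5/r)^m$ balls of radius $11r^2$.

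Every point of the ball about $x$ is $e^Ax$ with $A\in\mathfrak h$ and $\|A\|\le2r$. This holds because the principal logarithm stays in $\mathfrak h$ along a short path from the identity. Choose among these $A$ an $r^2$-net for the quotient norm on $\mathfrak h/\mathfrak l$, of size at most $(5/r)^m$. For each $A$ there are then a net point $A'$ and $B\in\mathfrak l$ with $\|A-A'-B\|\le r^2$. In particular $\|B\|\le5r$.

The path $t\mapsto e^{-t(A'+B)}e^{tA'}e^{tB}$ has speed at most $2t\|A'\|\|B\|$. Hence $D(e^A,e^{A'}e^B)\le r^2+10r^2$. As $e^Bx=x$, the claim follows.

Put $\varepsilon_j=2^{-2^j}/11$, so that $\varepsilon_{j+1}=11\varepsilon_j^2$ and $\varepsilon_1=\varepsilon_0/2$. In a length space, applying the claim at $r=\varepsilon_0$ a bounded number of times covers a ball of radius $30$ by $e^{CN}$ balls of radius $\varepsilon_0$. By Step 2 and $J$ further applications, $Hx$ is covered by
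$$e^{CN}\prod_{j<J}(5/\varepsilon_j)^m\le e^{CN}(55^J/\varepsilon_J)^{N-k/2}$$
Euclidean balls of radius $\varepsilon_J$.

The $\varepsilon_J$-neighborhoods of $\mathcal N_\Gamma(\varepsilon_J)$ such orbits cover the unit ball. Comparing volumes gives
$$1\le\mathcal N_\Gamma(\varepsilon_J)\,e^{C(1+J)N}\varepsilon_J^{k/2}.$$
If $\Gamma$ is efficient, Theorem 3.1 yields $\limsup k/N\le C(1+J)2^{-J}$. Let $J\to\infty$. $\square$

### A.9 Proof of Theorem 4.2

*Necessity.* Suppose that a subgroup $H$ has $v$ independent common eigenvectors. Then $H$ acts as an abelian group on a real subspace of dimension at least $v$. That subspace splits into at least $v/2$ orthogonal invariant summands. Their squared norms are algebraically independent invariants, so $M_H(t)\ge(1-t^2)^{-v/2}$. If $\Gamma$ is efficient and $H$ has index at most $L^N$, Proposition 4.1 and Theorem 3.1 give $v=o(N)$.

For sufficiency we reduce to permutation groups. A *frame* is a set of lines whose direct sum is the whole space. A linear group is *primitive* if it permutes the summands of no nontrivial direct sum decomposition. We use the following published results.

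- A finite subgroup of ${\rm GL}_\ell(\mathbb C)$ has an abelian subgroup of index at most $C(\ell+1)!$ [7].
- For large $\ell$, let $H\subset{\rm U}(\ell)$ be finite and primitive, with scalar subgroup of index at least $e^{\ell/\log\ell}$. Then $H$ has a normal subgroup isomorphic to $A_m$ with $m\ge c\ell/\log^4\ell$ [14, Proposition 4.2].
- For $m\ge15$, ${\rm Aut}(A_m)=\mathcal S_m$. Moreover, the only nontrivial irreducible representation of $A_m$ of dimension below $m(m-3)/2$ is the standard one, of dimension $m-1$ (see the appendix of [14]).

**Lemma A.2.** *There is an absolute constant $C_0$ such that every finite $\Gamma\subset{\rm U}(N)$ has a subgroup of index at most $C_0^N$ that preserves a frame.*

*Proof.* First let $H$ be primitive in dimension $\ell$. If $\ell$ is bounded, use an abelian subgroup. If the scalars have index below $e^{\ell/\log\ell}$, use the scalars.

Otherwise $H$ has a normal subgroup $A_m$ as above. By Clifford's theorem it acts isotypically. So $\mathbb C^\ell=\mathbb C^{m-1}\otimes\mathbb C^b$ with $b\le C\log^4\ell$. The product of $A_m$ and its centralizer has index at most two in $H$. The centralizer acts on $\mathbb C^b$ and has a diagonalizable subgroup $B$ of index at most $C(b+1)!$. The group $A_{m-1}$ permutes the basis $(e_i-e_m)_{i<m}$ of the standard representation. Thus $A_{m-1}\times B$ preserves a frame, and its index is at most $2Cm(b+1)!\le C_0^\ell$.

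In general, take a decomposition of $\mathbb C^N$ permuted by $\Gamma$ with as many summands as possible. The stabilizer of each summand $W$ acts primitively on it. It therefore preserves a family of at most $C_0^{\dim W}$ frames of $W$. Choose such a family for one summand in each orbit, and transport it to the others. Selecting one frame in every summand gives a $\Gamma$-invariant family of at most $C_0^N$ frames of $\mathbb C^N$. Take the stabilizer of one of them. $\square$

**Lemma A.3.** *Let $P\subset\mathcal S_N$, and let $q,b\ge2$ be integers. Suppose that every subgroup of index at most $(2q)^N$ has at most $v$ points in orbits of size below $b$. Then the number of $P$-orbits on $\{0,\dots,q-1\}^N$ is at most*
$$q^v\sum_{j\le qN/b}\binom Njq^j .$$

*Proof.* A *state* is a pair $(R,u)$ with $R\subset\{1,\dots,N\}$ and $u\in\{0,\dots,q-1\}^N$. A vector $x$ *fits* the state if $x\le u$, with equality on $R$. Start from $R=\emptyset$ and $u\equiv q-1$, which every $x$ fits.

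Let $H$ be the stabilizer of the current state. Its index is at most $(2q)^N$. If every point outside $R$ has an $H$-orbit of size below $b$, stop. Otherwise let $i$ be the least point outside $R$ whose orbit $O$ has size at least $b$. Then $O$ is disjoint from $R$, and $u$ is constant on $O$. Apply an element of $H$ to $x$ so that $x_i=\max_Ox$. Reset $u$ on $O$ to this value, and add $i$ to $R$. The new vector fits the new state.

There are at most $N$ steps. Each step that changes $u$ lowers $\sum_iu_i$ by at least $b$, so there are at most $qN/b$ such steps. Their times and new values determine the final state. At the end, at most $v$ coordinates lie outside $R$. Counting the possible final vectors proves the lemma. $\square$

*Sufficiency.* Let $\Gamma'$ be given by Lemma A.2, and let $P$ be its permutation group on the frame. Suppose a subgroup of $P$ of index at most $(2q)^N$ has $v$ points in orbits of size below $b$. The pointwise stabilizer of these points has further index at most $b^N$, and its preimage in $\Gamma'$ has $v$ independent common eigenvectors. Hence $v\le v(\Gamma,2qbC_0)=o(N)$. Apply Lemma A.3, letting $N\to\infty$ and then $b\to\infty$. For every fixed $q$, the group $P$ has $e^{o(N)}$ orbits on $\{0,\dots,q-1\}^N$.

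Fix an integer $L$. In the coordinates of the frame, $\Gamma'$ permutes monomials up to scalars. So $\sum_{j\le LN}a_j$ is at most the number of $P$-orbits of exponent vectors with sum at most $LN$.

Split such a vector into its truncation at $q-1$ and an excess. The truncations form $e^{o(N)}$ orbits. The excess has at most $LN/q$ nonzero entries, so it takes at most
$$\sum_{j\le LN/q}\binom Nj\binom{LN}j\le e^{\eta(q)N}$$
values, where $\eta(q)\to0$ as $q\to\infty$. Thus $\sum_{j\le LN}a_j=e^{o(N)}$. Finally,
$$\sum_{j>LN}a_jt^j\le t^{LN/2}(1-\sqrt t)^{-N}\le1$$
once $L$ is large in terms of $t$. So $M_\Gamma(t)=e^{o(N)}$, and Theorem 3.1 applies. $\square$

### A.10 Proof of Theorem 4.3

Write $\Gamma=\mathcal G\wr\mathcal S_n$. By (2.1), $\delta(\Gamma)\le\delta(\mathcal G^n)=\delta(\mathcal G)$.

Suppose that $p=o(\log n)$. For fixed $t$, put $b=(1-t)^{-p}=n^{o(1)}$. Every invariant of $\Gamma$ is an invariant of $\mathcal S_n$. Writing ${\rm cyc}(\sigma)$ for the number of cycles of $\sigma$, we obtain
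$$M_\Gamma(t)\le\frac1{n!}\sum_{\sigma\in\mathcal S_n}b^{{\rm cyc}(\sigma)}=\prod_{j=1}^n\frac{b+j-1}j\le e^{b(1+\log n)}=e^{o(np)}.$$
So $\Gamma$ is efficient. Passing to subsequences proves sufficiency of the stated condition.

Conversely, let $\Gamma$ be efficient. Along any subsequence on which $(\log n)/p$ is bounded, the index $n!$ of $\mathcal G^n$ is at most exponential in $np$. Proposition 4.1 gives $\delta(\mathcal G)\to0$ along that subsequence. This proves necessity.

For (4.1), take $\|h\|=1$. Then $w(Z,h)$ is a maximum of $n!$ functions of $Z$. Each is 1-Lipschitz and, by (2.2) for $\mathcal G^n$, has mean at most $\sqrt{np(1-\delta(\mathcal G))}$. By Gaussian concentration, the mean of the maximum exceeds this bound by at most $\sqrt{2\log n!}$. Apply (2.2) for $\Gamma$ and use $\log n!\le n\log n$. $\square$
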